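\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hypertexnames=false,colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\PROP}{\mathrm{PROP}}
\DeclareMathOperator{\E}{E}
\newcommand*{\auction}{\mathtt{auction}}
\newcommand*{\rNext}{\mathtt{next}}
\newcommand*{\rSingle}{\mathtt{single}}
\newcommand*{\rTrim}{\mathtt{trim}}

\title{Best-of-Both-Worlds Limits of EFX\\ and of Envy-Cycle Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study lotteries over allocations of indivisible goods. For two additive agents, a randomized version of Envy-Cycle Elimination (ECE) is ex-ante envy-free and ex-post EFX \cite{GS}. We show that no algorithm extends this guarantee to more agents. For every $n \ge 3$, there is an additive instance with $n$ agents that has complete EFX allocations, but no ex-ante envy-free lottery over them. For $n \ge 4$, this can happen even when all agents rank the goods identically.

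We then consider ex-ante proportionality. We give an instance with three additive agents and a common ranking in which the same agent misses her proportional share in every run of ECE that follows the ranking. However, replacing cycle resolution by an auction yields exact ex-ante proportionality for any number of agents with monotone subadditive valuations. Ex post, we can guarantee either a complete allocation that is EF1 and $1/2$-EFX, in polynomial time, or an exactly EFX allocation that leaves out an unenvied set of fewer than $n$ goods. For additive agents with a common ranking, we can guarantee a complete EFX allocation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ agents have equal claims to a set $M$ of $m$ indivisible goods. Agent $i$ has value $v_i(S)$ for a set $S \subseteq M$, and we must choose a bundle $A_i$ for each agent. Ideally, the allocation would be \emph{envy-free} (EF), meaning that $v_i(A_i) \ge v_i(A_j)$ for all $i$ and $j$, or at least \emph{proportional} (PROP), meaning that $v_i(A_i) \ge v_i(M)/n$ for all $i$. Both are out of reach when everyone wants the same single good.

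One response is to tolerate a little envy. An allocation is \emph{EF1} if envy for a bundle can always be removed by deleting some good from it \cite{LMMS,Budish}, and \emph{EFX} if deleting any of its goods will do \cite{CKMPSW}. EFX allocations exist for three additive agents \cite{CGM}, and for any number of additive agents who rank the goods in the same way \cite{PR,BK}. Instances of the latter kind are called \emph{ordered}. For subadditive valuations, EFX allocations need not exist \cite{NoEFX}. They do exist if we may leave out fewer than $n$ goods, and the set left out can be chosen so that nobody envies it \cite{CKMS}. This is known as \emph{EFX with bounded charity}.

Many of these results build on the Envy-Cycle-Elimination (ECE) algorithm of Lipton et al.\ \cite{LMMS}. ECE hands out the goods one at a time, always to an agent whom nobody envies, and creates such an agent when necessary by passing bundles around a cycle of envious agents. Its output is EF1. On an ordered instance, with the goods taken from best to worst, its output is EFX.

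A second response is to use a lottery. A \emph{best-of-both-worlds} guarantee asks for exact fairness in expectation (\emph{ex ante}) together with approximate fairness in every outcome (\emph{ex post}). For additive valuations, Aziz et al.\ \cite{AFSV} proved that ex-ante EF is compatible with ex-post EF1. It is natural to ask whether EF1 can be strengthened to EFX, at least in settings where EFX allocations are known to exist.

For two additive agents, it can \cite{FMNP,Bu,GS}. Garg and Sharma \cite{GS} obtain such a lottery by coupling two runs of ECE. They then ask whether, with more agents, ECE can be randomized to be at least ex-ante PROP. They rule out randomizations that assign the first $n$ goods without looking at the remaining ones, provided that all envy cycles are resolved at once, and they suggest that postponing some cycles may help.

For arbitrary $n$, known randomizations of ECE and its relatives lose a constant factor ex ante. For subadditive valuations, Feldman et al.\ \cite{FMNP} obtain ex-ante $1/2$-EF, and hence $1/2$-PROP, with ex-post EF1 and $1/2$-EFX. Kavitha et al.\ \cite{KPVVY} obtain ex-ante $1/2$-PROP with ex-post EFX with bounded charity.

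\subsection{Our Contribution}

We ask how much of the two-agent result survives when there are more agents.

\paragraph{Ex-ante EF is incompatible with ex-post EFX.}
For every $n \ge 3$, we give an additive instance with $n+1$ goods in which no lottery over complete EFX allocations is ex-ante EF (Theorem~\ref{thm:no-ef}). For every $n \ge 4$, we give an ordered instance with $n+2$ goods that has the same property (Theorem~\ref{thm:no-ef-ordered}). All of these instances have complete EFX allocations. So the theorem of \cite{AFSV} cannot be strengthened to EFX, whether or not EFX allocations always exist for additive valuations.

The earlier impossibility results that we know of need an additional ingredient. Feldman et al.\ \cite{FMNP} use non-additive valuations. Kavitha et al.\ \cite{KPVVY} require ex-ante envy-freeness in the stronger sense of stochastic dominance. Aziz (see \cite[Section 1.1]{PV}) also requires Pareto optimality. Panchapakesan and Vaish \cite{PV} give an instance in which no EFX allocation can be made envy-free with subsidies, but that instance does have an ex-ante EF and ex-post EFX lottery.

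\paragraph{ECE cannot even be made ex-ante PROP.}
We give an ordered instance with three agents in which agent~1 gets less than her proportional share in \emph{every} run of ECE that takes the goods from best to worst (Theorem~\ref{thm:no-ece}). This answers the question of \cite{GS} in the negative. Neither looking ahead nor postponing cycles helps.

\paragraph{An auction achieves exact ex-ante PROP.}
In Section~\ref{sec:algo}, we replace cycle resolution by an auction for bundles. For any number of agents with monotone subadditive valuations, this gives an exactly ex-ante PROP lottery with either of the following ex-post guarantees:
\begin{enumerate}
\item The allocation is complete, EF1, and $1/2$-EFX (Theorem~\ref{thm:complete}). This lottery can be computed in polynomial time using value queries.
\item The allocation is EFX with bounded charity (Theorem~\ref{thm:charity}).
\end{enumerate}
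These are the ex-post guarantees of \cite{FMNP} and \cite{KPVVY}. The ex-ante fraction of the proportional share rises from $1/2$ to $1$, which is the best possible already for identical additive agents. Unlike \cite{FMNP}, we do not guarantee ex-ante $1/2$-EF.

On ordered instances, the auction gives ex-ante PROP with complete EFX allocations (Corollary~\ref{cor:ordered}). By Theorem~\ref{thm:no-ef-ordered}, PROP cannot be replaced by EF here. For additive valuations, ex-ante PROP has also been combined with half of the maximin share \cite{BEF} and, for three agents, with Epistemic EFX and $9/10$ of the maximin share \cite{BF}.

We pass from lotteries to weighted sums of values by linear programming duality, which \cite{PV} uses in a similar way for ex-ante EF. Minimal envied sets come from \cite{CKMS}, and an algorithm in which one agent yields contested bundles to the others appears in \cite{KPVVY}. The new step is to let the currently poorest agent give up her bundle on credit, and to return the last allocation in which she had been repaid. The part of the run that we discard proves that this allocation has enough weighted value.

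\section{Preliminaries}
\label{sec:prelims}

\subsection{Instances and Allocations}

Let $[t] := \{1, \ldots, t\}$. An instance consists of agents $[n]$, goods $M = [m]$, and valuations $v_i: 2^M \to \mathbb{R}_{\ge 0}$. Throughout, $v_i(\emptyset) = 0$ and valuations are \emph{monotone}: $v_i(S) \le v_i(T)$ whenever $S \subseteq T$. We write $v_i(g)$ for $v_i(\{g\})$.

A valuation is \emph{subadditive} if $v_i(S \cup T) \le v_i(S) + v_i(T)$ for all $S$ and $T$, and \emph{additive} if $v_i(S) = \sum_{g \in S} v_i(g)$ for all $S$. In statements about running time, values are rational and are accessed through value queries. \emph{Polynomial} means polynomial in $n$, $m$, and a given bound on the bit length of the values.

An \emph{allocation} is a tuple $A = (A_1, \ldots, A_n)$ of disjoint subsets of $M$, called \emph{bundles}. Its \emph{pool} is the set $M \setminus \bigcup_i A_i$, and it is \emph{complete} if the pool is empty. An allocation $A'$ \emph{dominates} $A$ if $v_i(A'_i) \ge v_i(A_i)$ for all $i$.

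\subsection{Fairness Notions}

Given an allocation $A$, agent $i$ \emph{envies} a set $S$ if $v_i(S) > v_i(A_i)$, and she envies agent $j$ if she envies $A_j$. A set or an agent is \emph{unenvied} if nobody envies it. A set that is unenvied in $A$ is also unenvied in every allocation that dominates $A$.

\begin{definition}[EF1 and EFX]
An allocation $A$ is \emph{EF1} if for all $i$ and $j$ with $A_j \neq \emptyset$, some $g \in A_j$ satisfies $v_i(A_i) \ge v_i(A_j \setminus \{g\})$. For $\alpha \in (0,1]$, it is \emph{$\alpha$-EFX} if $v_i(A_i) \ge \alpha\, v_i(A_j \setminus \{g\})$ for all $i$, $j$, and $g \in A_j$. It is \emph{EFX} if it is $1$-EFX.
\end{definition}

Equivalently, $A$ is EFX if every proper subset of every bundle is unenvied. Some papers, including \cite{GS}, only consider deleting goods of positive value. Our positive results hold for the stronger definition above. In our counterexamples all goods have positive values, so the two definitions agree.

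\begin{definition}[bounded charity]
An allocation is \emph{EFX with bounded charity} if it is EFX, its pool is unenvied, and the pool has fewer goods than there are unenvied agents.
\end{definition}

\begin{definition}[fairness of lotteries]
A \emph{lottery} is a random allocation $A$. It is \emph{ex-ante EF} if $\E(v_i(A_i)) \ge \E(v_i(A_j))$ for all $i$ and $j$. It is \emph{ex-ante PROP} if $\E(v_i(A_i)) \ge \PROP_i := v_i(M)/n$ for all $i$. It has a property \emph{ex post} if every allocation in its support has that property.
\end{definition}

For additive valuations, an ex-ante EF lottery over complete allocations is ex-ante PROP, as one sees by summing over $j$.

\subsection{Envy-Cycle Elimination}

An \emph{envy cycle} is a cyclic sequence of distinct agents, each of whom envies the next. To \emph{resolve} it is to give each of these agents the bundle of the next one. We use a permissive definition of ECE, which makes our negative result stronger.

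\begin{definition}[run of ECE]
\label{defn:run}
A \emph{run of ECE} starts with empty bundles, ends with a complete allocation, and consists of operations of the following two kinds, in any order:
\begin{enumerate}
\item Give the lowest-numbered good in the pool to an unenvied agent.
\item Resolve an envy cycle.
\end{enumerate}
A \emph{randomization of ECE} assigns to each instance a probability distribution over its runs.
\end{definition}

\begin{observation}[\cite{LMMS}]
\label{obs:ece}
Any allocation can be made complete in polynomial time using these two operations. The result of each operation dominates the allocation before it.
\end{observation}

\subsection{Ordered Instances}

\begin{definition}[ordered instance]
An instance is \emph{ordered} if every $v_i$ is additive and satisfies $v_i(1) \ge \cdots \ge v_i(m)$.
\end{definition}

The \emph{last good} of a bundle is its highest-numbered good. An allocation has the \emph{last-good property} if every nonempty bundle becomes unenvied when its last good is deleted. Every run of ECE ends in such an allocation. In an ordered instance, the last good of a bundle is a least valuable good of that bundle for every agent. This gives the following fact.

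\begin{observation}[\cite{PR,BK}]
\label{obs:last}
In an ordered instance, every allocation with the last-good property is EFX.
\end{observation}

\section{Proportional Lotteries for Any Number of Agents}
\label{sec:algo}

In this section, all valuations are subadditive. Given weights $\lambda \in \mathbb{R}^n_{>0}$, define agent $i$'s \emph{score} for a set $S$ as
\[ f_i(S) := \lambda_i\,(v_i(S) - \PROP_i). \]
An agent's scores rank sets exactly as her values do. We first show how to find, for any $\lambda$, a fair allocation $A$ with $\sum_i f_i(A_i) \ge 0$. We then combine such allocations into a lottery.

\subsection{An Auction for Bundles}

Algorithm~\ref{algo:auction} maintains an allocation $B$, a \emph{level} $\ell_i$ for each agent $i$, and one \emph{waiting} agent $w$. For every agent other than $w$, the level is the score of her bundle. The waiting agent's level is the score she had when she began to wait, and her bundle $B_w$ is the one on sale.

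Agent $i$ \emph{bids} on a set $S$ if $f_i(S) > \ell_i$. The waiting agent may bid too. If there are bids on $B_w$, it is \emph{sold} to the bidder with the highest score for it, and the buyer's old bundle goes on sale. If the buyer is $w$ herself, she keeps the bundle, and an agent with the lowest level begins to wait.

If there are no bids and the pool $P$ of $B$ is nonempty, we \emph{refill} $B_w$. That is, we replace it by a subset of $B_w \cup P$ and leave the rest in the pool. We will use three refill rules:
\begin{itemize}
\item $\rNext$: Add the lowest-numbered good of $P$ to $B_w$.
\item $\rSingle$: If someone bids on $\{g\}$ for some $g \in P$, replace $B_w$ by $\{g\}$. Otherwise, add any good of $P$ to $B_w$.
\item $\rTrim$: If someone bids on $B_w \cup P$, replace $B_w$ by an inclusion-minimal subset of $B_w \cup P$ on which someone bids. Otherwise, replace $B_w$ by $B_w \cup P$.
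\end{itemize}
The first rule is the one used by ECE. The second follows the algorithms for $1/2$-EFX in \cite{PR,CCLW}, and the third follows \cite{CKMS}.

Unlike the resolution of an envy cycle, a sale can make an agent worse off: $w$ may be left with a bundle whose score is below her level. We therefore return the last allocation in which this was not the case.

\begin{algorithm}[htb]
\caption{$\auction(\lambda, \rho)$, for weights $\lambda \in \mathbb{R}^n_{>0}$ and a refill rule $\rho$.}
\label{algo:auction}
\begin{algorithmic}[1]
\State Set $B_i = \emptyset$ and $\ell_i = f_i(\emptyset)$ for all $i \in [n]$.
\State Let $w$ be an agent with the lowest level.
\Loop
    \If{$f_w(B_w) \ge \ell_w$}
        \State $A = B$. \Comment{Save a copy.}
    \EndIf
    \If{some agent bids on $B_w$} \Comment{Sale.}
        \State Let $k$ maximize $f_k(B_w)$ among the bidders. Set $\ell_k = f_k(B_w)$.
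        \If{$k \neq w$}
            \State Swap $B_k$ and $B_w$.
        \Else
            \State Let $w$ be an agent with the lowest level.
        \EndIf
    \ElsIf{the pool of $B$ is nonempty}
        \State Refill $B_w$ using $\rho$.
    \Else
        \State \Return $A$.
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The first iteration always saves a copy, so the output is well defined. It need not be complete.

\begin{lemma}
\label{lem:time}
With $\rNext$ or $\rSingle$, Algorithm~\ref{algo:auction} stops after $O(n^3m^2)$ iterations. With $\rTrim$, it stops after finitely many iterations, and after $O(nV)$ iterations if all values are integers bounded by $V \ge 1$. Each iteration needs polynomially many queries and arithmetic operations.
\end{lemma}
\begin{proof}
Levels never decrease, and a sale strictly increases the buyer's level. So no agent buys the same set twice. Sales only permute the bundles, so at most $n^2$ sales occur in a row.

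With $\rNext$, there are $m$ refills. With $\rSingle$, each refill of the first kind is followed by a sale of $\{g\}$, so there are at most $nm$ of them. Before, between, and after these, at most $m$ refills of the second kind occur in a row.

With $\rTrim$, every refill is followed by a sale or by termination. The number of sales is finite, and it is at most $nV$ for integer values. By monotonicity, a minimal set that attracts a bid can be found by deleting goods one at a time.
\end{proof}

The second invariant below is a no-blocking-pair condition, like the one in stable matching \cite{GaleShapley}.

\begin{lemma}
\label{lem:inv}
At the start of every iteration, the following hold for every agent $k \neq w$:
\begin{enumerate}
\item $f_k(B_k) = \ell_k \ge \ell_w$.
\item $f_j(B_k) \le \max(\ell_j, \ell_k)$ for all $j \in [n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims hold initially, since all bundles are empty. A refill changes no level and no bundle other than $B_w$.

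Suppose that a set $S$ is sold to agent $k$, possibly with $k = w$. Afterwards, $B_k = S$ and $\ell_k = f_k(S)$. An agent $j$ who did not bid has $f_j(S) \le \ell_j$. An agent $j$ who did bid has $f_j(S) \le f_k(S) = \ell_k$. Hence the inequality in claim 2 holds for the buyer's bundle. For the bundles not involved in the sale, it continues to hold because levels do not decrease.

If $k \neq w$, then $\ell_w$ is unchanged and is still the lowest level. If $k = w$, then the equality in claim 1 and the inequality in claim 2 now hold for all $n$ bundles, and the new waiting agent is chosen to have the lowest level.
\end{proof}

We now prove the main property of the auction. It does not depend on the refill rule.

\begin{lemma}
\label{lem:welfare}
The output $A$ of Algorithm~\ref{algo:auction} satisfies $\sum_{k=1}^n f_k(A_k) \ge 0$.
\end{lemma}
\begin{proof}
Consider the last moment at which a copy is saved. Let $w$ be the waiting agent at that moment, and let $\theta := \ell_w$. For an allocation $C$, define
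\[ \Phi(C) := \sum_{k=1}^n \max(\theta, f_w(C_k)). \]
For $k \neq w$, Lemma~\ref{lem:inv} shows that both $\theta$ and $f_w(A_k)$ are at most $f_k(A_k)$. Since a copy is being saved, $f_w(A_w) \ge \theta$. Therefore,
\begin{equation}
\label{eq:phi}
\Phi(A) \le \sum_{k=1}^n f_k(A_k).
\end{equation}

From this moment on, $w$ never buys a bundle. If she did, every agent's level would equal the score of her bundle, and the next iteration would save another copy. Hence the waiting agent remains $w$ and her level remains $\theta$.

We claim that $\Phi(B)$ also remains unchanged. A sale only permutes the bundles. Just before a refill, $f_w(B_w) \le \theta$, because $w$ does not bid. Just after it, $f_w(B_w) < \theta$, because the next iteration does not save a copy. So $B_w$ contributes $\theta$ to $\Phi(B)$ both before and after the refill, which proves the claim.

Let $X$ be the value of $B$ when the algorithm stops. Then $X$ is complete, so subadditivity gives
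\[ \Phi(A) = \Phi(X) \ge \sum_{k=1}^n f_w(X_k)
    = \lambda_w\Bigl(\sum_{k=1}^n v_w(X_k) - v_w(M)\Bigr) \ge 0. \]
Together with \eqref{eq:phi}, this proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:expost}
Let $A$ be the output of Algorithm~\ref{algo:auction}.
\begin{enumerate}
\item With $\rNext$, the allocated goods form a prefix of $[m]$, and $A$ has the last-good property.
\item With $\rSingle$, every bundle $A_k$ with at least two goods contains a good $g$ such that both $A_k \setminus \{g\}$ and $\{g\}$ are unenvied.
\item With $\rTrim$, $A$ is EFX.
\end{enumerate}
\end{lemma}
\begin{proof}
When $A$ is saved, $\ell_j \le f_j(A_j)$ for every agent $j$, including the waiting agent. Levels never decrease. So if nobody bids on a set at some time before $A$ is saved, then that set is unenvied in $A$.

Every nonempty bundle $S$ of $A$ was created by an earlier refill. Consider the time of that refill. With $\rNext$, nobody bids on $S$ minus its last good. With $\rSingle$, if $|S| \ge 2$, then $S$ was formed by adding a good $g$, and nobody bids on $S \setminus \{g\}$ or on $\{g\}$. With $\rTrim$, nobody bids on any proper subset of $S$. The claim about the prefix follows from the definition of $\rNext$.
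\end{proof}

\subsection{From Weights to Lotteries}

For an allocation $A$, let $d(A) \in \mathbb{R}^n$ be the vector with $d_i(A) := v_i(A_i) - \PROP_i$. Lemma~\ref{lem:welfare} says that the auction's output satisfies $\lambda \cdot d(A) \ge 0$. So does every allocation that dominates it. The following duality argument is standard.

\begin{lemma}
\label{lem:dual}
Let $\mathcal{F}$ be a family of allocations. Suppose that for every $\lambda \in \mathbb{R}^n_{>0}$, some $A \in \mathcal{F}$ satisfies $\lambda \cdot d(A) \ge 0$. Then there is an ex-ante PROP lottery over at most $n$ members of $\mathcal{F}$. It can be computed in polynomial time given an oracle that finds such an $A$ for any rational $\lambda \in \mathbb{R}^n_{>0}$.
\end{lemma}
\begin{proof}
Suppose that no lottery over $\mathcal{F}$ is ex-ante PROP. Then the convex hull of the finite set $d(\mathcal{F})$ is disjoint from $\mathbb{R}^n_{\ge 0}$. Strict separation gives a vector $\lambda \ge 0$ with $\lambda \cdot d(A) < 0$ for all $A \in \mathcal{F}$. These inequalities survive a small increase of all coordinates of $\lambda$, which contradicts the hypothesis.

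Hence the linear program
\[ \max\Bigl\{\, t \;:\; \sum_{A \in \mathcal{F}} p_A\, d_i(A) \ge t \ \text{ for all } i \in [n],
    \quad \sum_{A \in \mathcal{F}} p_A = 1, \quad p \ge 0 \,\Bigr\} \]
has a nonnegative optimum. It has $|\mathcal{F}|+1$ variables and only $n+1$ constraints besides $p \ge 0$. So at an optimal vertex, at most $n$ of the $p_A$ are positive.

To compute a lottery, consider the system
\[ \lambda_i \ge 1 \ \text{ for all } i \in [n], \qquad \lambda \cdot d(A) \le -1 \ \text{ for all } A \in \mathcal{F}. \]
It is infeasible, and for any $\lambda$ satisfying the first group of constraints, the oracle finds a violated constraint in the second group. In polynomial time, the ellipsoid method \cite{GLS} therefore finds a subfamily $\mathcal{F}'$ of polynomial size for which the system is already infeasible. This subfamily satisfies the hypothesis of the lemma. Indeed, if some $\lambda \in \mathbb{R}^n_{>0}$ had $\lambda \cdot d(A) < 0$ for all $A \in \mathcal{F}'$, then a large multiple of $\lambda$ would be feasible. It remains to solve the linear program above for $\mathcal{F}'$.
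\end{proof}

\subsection{Complete Allocations}

\begin{theorem}
\label{thm:complete}
For any number of agents with monotone subadditive valuations, each of the following can be computed in polynomial time:
\begin{enumerate}
\item An ex-ante PROP lottery over at most $n$ complete allocations that are EF1 and $1/2$-EFX.
\item An ex-ante PROP lottery over at most $n$ complete allocations that have the last-good property, for any given numbering of the goods.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:time}, \ref{lem:welfare}, and \ref{lem:dual}, it suffices to turn the auction's output, in polynomial time, into a complete allocation of the required kind that dominates it.

For part 1, use $\rSingle$. Then, as long as some agent envies a single good in the pool, let her take that good and put her old bundle in the pool. Each agent takes each good at most once, so there are at most $nm$ such exchanges. Afterwards, every single good in the pool is unenvied. Now complete the allocation using Observation~\ref{obs:ece}.

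No agent's value decreases during these steps, and a bundle grows only when an unenvied good is added to an unenvied bundle. So the final allocation $A$ still has the property in part 2 of Lemma~\ref{lem:expost}. This property implies EF1. By subadditivity, it also implies $v_i(A_k) \le 2v_i(A_i)$ whenever $|A_k| \ge 2$. Hence $A$ is $1/2$-EFX.

For part 2, use $\rNext$ and complete the allocation using Observation~\ref{obs:ece}. Each remaining good is added to an unenvied bundle and becomes its last good. So the last-good property is preserved.
\end{proof}

Part 2 and Observation~\ref{obs:last} give the following.

\begin{corollary}
\label{cor:ordered}
Every ordered instance has an ex-ante PROP lottery over complete EFX allocations, and one can be computed in polynomial time.
\end{corollary}

Any additive instance can be made ordered by sorting each agent's values \cite{BL}. A complete EFX allocation of the sorted instance can be converted into an Epistemic EFX allocation of the original one without lowering anyone's value (see \cite{CGRSV} for the definition and the proof). So Corollary~\ref{cor:ordered} also yields the combination of ex-ante PROP and ex-post Epistemic EFX that \cite{GS} asked about.

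\subsection{EFX with Bounded Charity}

The next lemma is due to Chaudhury et al.\ \cite{CKMS}. We include the argument because we need to start it from a given allocation.

\begin{lemma}[\cite{CKMS}]
\label{lem:charity}
Every EFX allocation is dominated by an allocation that is EFX with bounded charity. If all values are integers bounded by $V$, one can be found in time polynomial in $n$, $m$, and $V$.
\end{lemma}
\begin{proof}
Let $A$ be the current allocation and $P$ its pool. Repeatedly perform the first applicable step from the following list.
\begin{enumerate}
\item If there is an envy cycle, resolve it.
\item If $P$ is envied, give a minimal envied subset of $P$ to an agent who envies that subset, and put her old bundle in the pool.
\item If $A_s \cup \{g\}$ is unenvied for some agent $s$ and some $g \in P$, add $g$ to $A_s$.
\item If $|P|$ is at least the number of unenvied agents, make the exchange described next.
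\end{enumerate}
In step 4, the envy relation is acyclic, so it has a spanning forest directed away from its roots, which are the unenvied agents. Assign a different good $g_s \in P$ to each root $s$. Since step 3 does not apply, $A_s \cup \{g_s\}$ has a minimal envied subset $Z_s$. Let $t_s$ be an agent who envies $Z_s$, and let $\phi(s)$ be the root of her tree. Choose a cycle of the map $\phi$, possibly a fixed point. For each $s$ on this cycle, give $Z_s$ to $t_s$, and give every other agent on the tree path from $\phi(s)$ to $t_s$ the bundle of her successor. The paths lie in different trees, and all roots on the cycle release their bundles. So the new bundles are disjoint. Unused goods go to the pool.

No step lowers any agent's value, and every proper subset of a newly formed bundle is unenvied. So the allocation stays EFX. Step 3 shrinks the pool, and the other steps strictly increase the total value. Hence the process stops, after at most $(nV+1)(m+1)$ steps in the integer case. When no step applies, the allocation is EFX with bounded charity.
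\end{proof}

\begin{theorem}
\label{thm:charity}
For any number of agents with monotone subadditive valuations, there is an ex-ante PROP lottery over at most $n$ allocations that are EFX with bounded charity. If all values are integers bounded by $V$, it can be computed in time polynomial in $n$, $m$, and $V$.
\end{theorem}
\begin{proof}
Given $\lambda$, run the auction with $\rTrim$. Its output $A$ is EFX by Lemma~\ref{lem:expost}, and $\lambda \cdot d(A) \ge 0$ by Lemma~\ref{lem:welfare}. Lemma~\ref{lem:charity} gives an allocation that dominates $A$ and is EFX with bounded charity. Now apply Lemma~\ref{lem:dual}. The running time follows from Lemmas~\ref{lem:time} and \ref{lem:charity}.
\end{proof}

The share $\PROP_i$ is computed from all of $M$, including the goods left in the pool. The pool cannot be avoided, since complete EFX allocations need not exist for subadditive valuations \cite{NoEFX}.

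\section{Hard Inputs for Three or More Agents}
\label{sec:hard}

We now show that the auction cannot be replaced by ECE, and that ex-ante EF cannot be combined with complete EFX allocations. All valuations in this section are additive.

\subsection{No Randomization of ECE is Proportional}

Table~\ref{tab:ece} describes an ordered instance in which agent 1 has valuation $v$ and agents 2 and 3 have valuation $u$. The values are close enough that ECE must hand out the goods in rounds of three. Agent 1 needs the sixteenth good to reach her proportional share, and the small differences are chosen so that she never gets it. The example of \cite{GS} also steers ECE by perturbing nearly identical valuations.

\begin{table}[htb]
\centering
\caption{An ordered instance with 3 agents and 16 goods.}
\label{tab:ece}
\footnotesize
\setlength{\tabcolsep}{5pt}
\begin{tabular}{ccccccc}
\toprule
Round $r$ & 1 & 2 & 3 & 4 & 5 & 6 \\
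Goods & 1, 2, 3 & 4, 5, 6 & 7, 8, 9 & 10, 11, 12 & 13, 14, 15 & 16 \\
\midrule
$v$ & 155, 151, 150 & 142, 140, 140 & 130, 130, 130 & 125, 123, 120 & 120, 120, 110 & 100 \\
$u$ & 154, 152, 150 & 140, 140, 140 & 133, 130, 130 & 125, 123, 120 & 120, 120, 110 & 100 \\
\midrule
$c_r$ & 150 & 140 & 130 & 120 & 110 & 100 \\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:no-ece}
In every run of ECE (Definition~\ref{defn:run}) on the instance in Table~\ref{tab:ece}, agent 1 gets less than her proportional share. Hence no randomization of ECE is ex-ante PROP on all ordered instances with three agents.
\end{theorem}
\begin{proof}
A bundle that consists of one good from each of the first $r$ rounds is worth $c_1 + \cdots + c_r$ plus an \emph{offset} between 0 and 22, under both $v$ and $u$. Since every $c_r$ is at least 100, all agents strictly prefer a larger bundle of this form to a smaller one. By induction, each good goes to a bundle of minimum size, and all bundles have this form throughout the run. It also follows that all bundles on an envy cycle have the same size.

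We track the bundles as they grow and change hands. Let $X$, $Y$, and $Z$ be the bundles that begin with goods 3, 2, and 1, respectively. To compare them \emph{at size $r$} means to compare their first $r$ goods. All comparisons below, including the words \emph{best} and \emph{worst}, are strict. We use two facts.
\begin{enumerate}
\item[(F1)] If both $v$ and $u$ rank bundle $S$ below bundle $T$ at size $r$, then $T$ cannot receive its next good before $S$ does. Otherwise, the holder of $S$ would envy the recipient.
\item[(F2)] Suppose that $S$ currently has size $r$. If $S$ is $v$-worst at size $r$, agent 1 cannot acquire it. If it is $u$-worst at size $r$, agents 2 and 3 cannot acquire it. If it is $u$-best at size $r$, agents 2 and 3 cannot give it up. This is because an envy cycle involves only bundles of equal size.
\end{enumerate}

Table~\ref{tab:offsets} lists the offsets that will arise. By (F1), round 2 serves $X$, $Y$, $Z$ in this order, and round 3 serves $Z$ last. So good 7 goes to $X$ or to $Y$.

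\begin{table}[htb]
\centering
\caption{Offsets of $(X, Y, Z)$ in the proof of Theorem~\ref{thm:no-ece}.}
\label{tab:offsets}
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{Good 7 goes to $X$} & \multicolumn{2}{c}{Good 7 goes to $Y$} \\
Size & $v$ & $u$ & $v$ & $u$ \\
\midrule
1 & $(0,1,5)$ & $(0,2,4)$ & $(0,1,5)$ & $(0,2,4)$ \\
2 & $(2,1,5)$ & $(0,2,4)$ & $(2,1,5)$ & $(0,2,4)$ \\
3 & $(2,1,5)$ & $(3,2,4)$ & $(2,1,5)$ & $(0,5,4)$ \\
4 & $(5,\mathbf{6},5)$ & $(6,\mathbf{7},4)$ & $(7,1,\mathbf{8})$ & $(5,5,\mathbf{7})$ \\
\bottomrule
\end{tabular}
\end{table}

\emph{Case 1: good 7 goes to $X$.}
At that moment agent 1 does not hold $Y$, since she would then envy $X$. As $Y$ is $v$-worst at sizes 2 and 3, she does not hold $Y$ when it reaches size 4. By (F1), round 4 serves $Y$, $X$, $Z$ in this order. Let $W := Y$.

\emph{Case 2: good 7 goes to $Y$.}
At that moment the holder of $X$ does not envy $Y$, so she is agent 1. As $X$ is $u$-worst at sizes 2 and 3, agent 1 keeps $X$ until it reaches size 4. She also keeps it for as long as it is the only bundle of size 4. So when the first of $Y$ and $Z$ reaches size 4, these two bundles are held by agents 2 and 3. Since $u$ ranks $Z$ below $Y$ at size 3, the first one is $Z$. By (F1), $X$ is served before $Z$. Hence round 4 serves $X$, $Z$, $Y$ in this order. Let $W := Z$.

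In both cases, $W$ is held by agent 2 or 3 when it reaches size 4, and it is both $v$-best and $u$-best at that size. By (F2), its holder keeps it until it receives its fifth good. By (F1), this is good 15. At size 5, the offset of $W$ is therefore at most 8, while the other two offsets are at least 10, under both valuations. So agent 1 cannot acquire $W$ by (F2), and good 16 goes to $W$ by (F1). From then on, $W$ is the only bundle of size 6 and lies on no envy cycle.

Hence agent 1 ends with five goods, and her value is at most $650 + 22 = 672$. Her proportional share is $2086/3 > 695$.
\end{proof}

\subsection{Ex-Ante EF is Incompatible with Ex-Post EFX}

The next obstruction applies to all algorithms. In the instance of Table~\ref{tab:ef}, EFX forces agent $n$ to hold good $z$. To reach her proportional share, she must sometimes get $x$ or $y$ as well. However, $y$ makes agent 1 envy her, and $x$ makes agent $n-1$ envy her.

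\begin{table}[htb]
\centering
\caption{An instance with $n \ge 3$ agents and $n+1$ goods. Here $\delta := 1/(5n)$ and $r := 1+\delta$.}
\label{tab:ef}
\begin{tabular}{lcccc}
\toprule
& $a_1, \ldots, a_{n-2}$ & $x$ & $y$ & $z$ \\
\midrule
Agents $1, \ldots, n-2$ & $r^2$ & $r^2-r$ & $r$ & $1$ \\
Agent $n-1$ & $r^2$ & $r$ & $r^2-r$ & $1$ \\
Agent $n$ & $1$ & $1$ & $1$ & $r$ \\
\bottomrule
\end{tabular}
\end{table}

The instance has a complete EFX allocation: give $a_i$ to agent $i$ for $i \le n-2$, give $\{x,y\}$ to agent $n-1$, and give $z$ to agent $n$.

\begin{lemma}
\label{lem:ef-struct}
Let $\alpha > 1/r$. In every complete $\alpha$-EFX allocation of the instance in Table~\ref{tab:ef}, agent $n$ gets $\{z\}$, $\{x,z\}$, or $\{y,z\}$, and every other agent gets value at most $r^2$.
\end{lemma}
\begin{proof}
Some bundle has at least two goods, and all values are positive. So no bundle is empty. Hence one agent gets a pair and the others get one good each. Each of the latter must value her own good at more than $1/r$ times each good in the pair.

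Suppose that the pair contains some $a_j$. At least $n-2$ of the first $n-1$ agents hold a single good, and at most $n-3$ of these goods are among $a_1, \ldots, a_{n-2}$. So one of these agents has value at most $r$, while she values $a_j$ at $r^2$. This is impossible. Hence the pair is a subset of $\{x,y,z\}$.

If $z$ is in the pair, then agent $n$ holds the pair, since she values $z$ at $r$ and every other good at 1. If $z$ is not in the pair, then the pair is $\{x,y\}$. Each of the first $n-1$ agents values a good of this pair at $r$ and values $z$ at 1, so again $z$ belongs to agent $n$.

Thus every other agent holds a single good or $\{x,y\}$, and values it at no more than $r^2$.
\end{proof}

\begin{theorem}
\label{thm:no-ef}
For every $n \ge 3$, there is an instance with $n$ additive agents and $n+1$ goods in which no lottery over complete EFX allocations is ex-ante EF. The same holds for $\alpha$-EFX whenever $\alpha > 5n/(5n+1)$.
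\end{theorem}
\begin{proof}
Note that $1/r = 5n/(5n+1)$. Suppose that the instance in Table~\ref{tab:ef} has an ex-ante EF lottery over complete $\alpha$-EFX allocations. Let $p_x$ and $p_y$ be the probabilities that agent $n$ gets $x$ and $y$, respectively, and let $p := p_x + p_y$. Agents 1 and $n-1$ do not envy agent $n$ ex ante, so Lemma~\ref{lem:ef-struct} gives
\[ 1 + (r^2-r)\,p_x + r\,p_y \le r^2, \qquad 1 + r\,p_x + (r^2-r)\,p_y \le r^2. \]
Adding these inequalities, we get $p \le 2(1 - r^{-2}) < 4\delta$.

The lottery is also ex-ante PROP. For agent $n$, this says that $r + p \ge (n+r)/n > 1 + 1/n$. Hence $p > 1/n - \delta = 4\delta$, which is a contradiction.
\end{proof}

\subsection{Extending the Incompatibility to Ordered Instances}

The agents in Table~\ref{tab:ef} rank the goods differently. With four or more agents, we can do without this. In Table~\ref{tab:ordered}, everyone strictly prefers a large good to the medium good, and the medium good to a small good.

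\begin{table}[htb]
\centering
\caption{An ordered instance with $n \ge 4$ agents and $n+2$ goods. Here $\eps := 1/(10n)$.}
\label{tab:ordered}
\begin{tabular}{lccc}
\toprule
& $n-2$ large goods & 1 medium good & 3 small goods \\
\midrule
Agent 1 & $2+\eps^2$ & $1+\eps$ & $1$ \\
Agent 2 & $9/4$ & $3/2$ & $1$ \\
Agent 3 & $2-\eps^2$ & $2-2\eps^2$ & $1$ \\
Agents $4, \ldots, n$ & $2+2\eps^2$ & $2+\eps^2$ & $1$ \\
\bottomrule
\end{tabular}
\end{table}

A \emph{light pair} consists of two small goods. A \emph{heavy pair} consists of the medium good and a small good. The \emph{triple} consists of the three small goods.

\begin{lemma}
\label{lem:ord-struct}
Every complete EFX allocation of the instance in Table~\ref{tab:ordered} has one of the following two forms.
\begin{enumerate}
\item Agent 3 gets the triple, one of agents $4, \ldots, n$ gets the medium good, and every other agent gets a large good.
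\item One of agents $1, 2, 3$ gets a light pair, another agent gets a heavy pair, and every other agent gets a large good.
\end{enumerate}
\end{lemma}
\begin{proof}
As before, no bundle is empty. So there is either one bundle of size three or two bundles of size two, and all other bundles are single goods.

Suppose that some bundle has three goods. Every good is worth at least 1 to everyone, so each of the other $n-1$ agents needs a good worth at least 2 to her. Hence these agents hold the large goods and the medium good. Agent 3 is not among them, and neither agent 1 nor agent 2 holds the medium good.

Suppose that there are two pairs. If one of them contained a large good, then one of the $n-2$ single goods would not be large. Its holder would strictly prefer that large good to her own, violating EFX. So one pair is light and the other is heavy. The holder of the light pair must value the medium good at no more than 2, so she is one of agents 1, 2, 3.
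\end{proof}

The idea of the next proof is that ex-ante EF makes the first form rare, so someone almost always holds a light pair. Agent 4 never does. Agent 2 can rarely do so without envying agent 4, and agent 1 can rarely do so without envying agent 2. This leaves too much of the burden on agent 3.

\begin{theorem}
\label{thm:no-ef-ordered}
For every $n \ge 4$, there is an ordered instance with $n$ agents and $n+2$ goods in which no lottery over complete EFX allocations is ex-ante EF.
\end{theorem}
\begin{proof}
Suppose that the instance in Table~\ref{tab:ordered} has such a lottery. Let $t$ be the probability of the first form in Lemma~\ref{lem:ord-struct}. Let $p_i$ and $q_i$ be the probabilities that agent $i$ gets a light pair and a heavy pair, respectively. Let $h_i$ be the probability that she gets a heavy pair or the triple. Thus $h_3 = q_3 + t$, and $h_i = q_i$ for $i \neq 3$. Moreover,
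\[ \sum_{i=1}^n h_i = 1, \qquad t + p_1 + p_2 + p_3 = 1. \]

\emph{Agents 3 and 4 envy nobody.}
Give a heavy pair and the triple the nominal value 3, and give every other bundle in Lemma~\ref{lem:ord-struct} the nominal value 2. The expected nominal value of agent $j$'s bundle is $2 + h_j$. Agent 3's value for each of these bundles is below its nominal value by an amount in $[0, 2\eps^2]$. Agent 4's value is above it by an amount in the same range. Hence
\begin{equation}
\label{eq:h}
h_3 \ge h_j - 2\eps^2 \quad \text{and} \quad h_4 \ge h_j - 2\eps^2 \qquad \text{for all } j \in [n].
\end{equation}

\emph{Agent 1 does not envy agent 3.}
Subtract 2 from agent 1's value for each bundle. Then a light pair is worth 0, a large good is worth $\eps^2$, a heavy pair is worth $\eps$, and the triple is worth 1. Agent 3 never holds the medium good alone, so
\[ \eps^2 + \eps h_1 \ge \eps q_3 + t = \eps h_3 + (1-\eps)\,t. \]
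By \eqref{eq:h}, $(1-\eps)\,t \le \eps^2 + 2\eps^3$. Since $\eps \le 1/4$, we get $t \le 2\eps^2$.

\emph{Agent 2 does not envy agent 4.}
Subtract $9/4$ from agent 2's value for each bundle and multiply the result by 4. Then a heavy pair is worth 1, a large good is worth 0, a light pair is worth $-1$, and the medium good is worth $-3$. Agent 4 never gets a light pair, and she gets the medium good alone with probability at most $t$. Using \eqref{eq:h}, we obtain
\[ h_2 - p_2 \ge h_4 - 3t \ge h_j - 8\eps^2 \qquad \text{for all } j \in [n]. \]
Taking $j = 2$ gives $p_2 \le 8\eps^2$. Taking $j = 1$ gives $h_1 - h_2 \le 8\eps^2$.

\emph{Agent 1 does not envy agent 2.}
Both agents always hold a large good, a light pair, or a heavy pair. So
\[ \eps^2(1 - p_1 - h_1) + \eps h_1 \ge \eps^2(1 - p_2 - h_2) + \eps h_2. \]
Rearranging gives $\eps^2(p_1 - p_2) \le (\eps - \eps^2)(h_1 - h_2) \le 8\eps^3$. Hence $p_1 \le 8\eps + 8\eps^2$.

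Finally, some $h_j$ is at least $1/n$. By \eqref{eq:h},
\[ \frac{1}{n} - 2\eps^2 \le h_3 \le 1 - p_3 = t + p_1 + p_2 \le 8\eps + 18\eps^2. \]
So $1/n \le 8\eps + 20\eps^2 = 4/(5n) + 1/(5n^2) < 1/n$, which is a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For additive valuations and complete allocations, ex-ante EF and ex-post EFX can be guaranteed together for two agents, but for no larger number. With three agents, ECE on ordered instances cannot even guarantee ex-ante PROP. The second obstacle disappears if one agent at a time may give up her bundle before she is compensated. This gives exact ex-ante PROP for all monotone subadditive valuations, together with either EF1 and $1/2$-EFX, or EFX with bounded charity.

We leave three questions open, all for additive valuations and complete allocations. First, can ex-ante EF and ex-post EFX be combined on ordered instances with exactly three agents? This is the only case not settled by \cite{GS} and Theorem~\ref{thm:no-ef-ordered}. Second, can ex-ante PROP and ex-post EFX be combined for three agents with different rankings? Theorem~\ref{thm:charity} achieves this if at most two goods may be left out. Third, is ex-ante EF compatible with ex-post Epistemic EFX? Our counterexamples depend on how the other agents' goods are actually bundled, so they do not answer this question.

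\end{document}
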